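# Exponentially Many Harmonics Are Necessary and Sufficient for Unconstrained Harmonic Design of a Rectifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of a power converter can be designed by minimizing a least squares criterion over inputs with $M$ harmonics, using a harmonic model truncated at order $N$. We determine how fast $N$ must grow with $M$. For the rectifier problem of Blin, Riedinger, Daafouz, Grimaud and Feyel, which is posed without an amplitude constraint, we show that the exact optimal cost is at least 9. Given any tolerance, for all large $M$, the truncated optimal cost is within this tolerance of zero whenever $M\le N\le e^{c_1M}$, and of the exact value whenever $N\ge e^{c_2M}$. Both bounds follow from results on dissipative bilinear systems whose input acts by a rotation. In particular, an input of large amplitude with only $O(\log N)$ harmonics makes the model of order $N$ imitate any given equilibrium of a fixed lower order model. We also treat bounded inputs with $M=N$, assuming an interior optimum and a sensitivity condition. The optimal cost then converges at the exact rate $1/N$, and the optimal inputs have no subsequence converging in $L^2$. The rectifier satisfies these assumptions when its capacitance is large enough.

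**Index Terms:** Harmonic modeling and control, dynamic phasors, truncation order, bilinear affine systems, power converters.

## I. Introduction

Harmonic modeling turns the periodic trajectories of a system into equilibria of a time invariant model of infinite dimension. Blin, Riedinger, Daafouz, Grimaud and Feyel [1] proved that this correspondence is exact. They used it to control a single-phase rectifier, whose operating point is selected by minimizing the harmonic content of the equilibrium over the phasors of the input [1, Sec. VI-A]. The computation requires a truncation, and the choice of its order is left open in [1].

Truncation is well understood for a fixed periodic system. Harmonic balance converges to isolated periodic solutions under suitable regularity assumptions [2], [3]. Truncated phasor models of dissipative bilinear systems and of pulse-width modulated systems are analyzed in [4], [5]. Truncations of a Hurwitz harmonic matrix need not be Hurwitz [6], but convergent schemes are available for harmonic Lyapunov equations, Riccati equations and linear matrix inequalities [6], [7]. The design problem of [1] is different, because the optimizer selects the system matrix and can adapt it to the truncation. It is known in other settings that discretization and control need not commute [8], and that direct methods may produce ringing on singular arcs [9]. We know of no earlier result giving the truncation order that this design problem requires.

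We show that the required order is exponential in the number of input harmonics. Our construction uses short pulses whose amplitude exceeds the highest retained frequency. The truncated model skips the time intervals on which this happens. A suitable train of pulses then blocks every harmonic above a prescribed order, although no physical filter is present. For the rectifier, it removes from the model a ripple that conservation of energy makes unavoidable.

These pulses are admissible in the least squares problem of [1], but they violate the physical bound $|s|\le1$. We therefore also study the problem with this bound. All our results are asymptotic, and they do not contradict the simulations reported in [1].

Section II defines the truncated models. Section III contains the main construction, and Section IV proves that an exponential order suffices. Bounded inputs are considered in Section V. Section VI applies the results to the rectifier.

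**Notation:** Time is scaled so that the period is $2\pi$. The transpose and the adjoint are denoted by $'$ and $^*$. We set $\langle x,y\rangle=\frac1{2\pi}\int_0^{2\pi}x^*y\,dt$, with norm $\|\cdot\|$, and we write $e_k(t)=e^{jkt}$ and $\partial=-j\,d/dt$. The phasors (Fourier coefficients) of $x$ are $X_k$. The space of trigonometric polynomials of order at most $N$ is $E_N$, and $\Pi_N$ is the orthogonal projection onto it, with $\Pi_\infty=Id$. The periodic Sobolev spaces are denoted by $H^k$. For functions, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$. Inputs are real, periodic and essentially bounded.

## II. Preliminaries on truncated harmonic models

We consider the bilinear affine system
$$\dot x=Ax+s(t)Dx+b(t),\qquad x\in\mathbb R^n,\tag{1}$$
with scalar input $s$. The following assumption holds throughout.

**Assumption 1.** There are $\alpha,\theta>0$ such that $A+A'\le-2\alpha\,Id$, $D'=-D$ and $D^2=-\theta^2Id$. The function $b$ belongs to $E_d$ for some $d\ge1$.

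Let $\mathcal L_s=d/dt-A-sD$, so that $\mathcal L_s^*=-d/dt-A'+sD$.

**Definition 1.** The equilibrium of order $N$ is the solution $x_N(s)\in E_N$ of
$$\Pi_N\mathcal L_sx=\Pi_Nb.$$
The periodic solution of (1) is denoted by $x_\infty(s)$.

This is the usual truncation, which keeps the rows and columns of index $|k|\le N$ in the harmonic equilibrium equation. For real $y$ we have $\langle y,\mathcal L_sy\rangle\ge\alpha\|y\|^2$, and hence
$$\alpha\|y\|\le\|\Pi_N\mathcal L_sy\|,\qquad y\in E_N.\tag{2}$$
Thus $x_N(s)$ exists and is unique. The same holds for $x_\infty(s)$, since (1) is exponentially stable. In all cases $\|x_N(s)\|\le\|b\|/\alpha$.

The criterion is $J(x)=\|W(x-x_{ref})\|^2$, where $W$ is a bounded operator on the real space $L^2$. It is convex, and Lipschitz on bounded sets. For $M\le N\le\infty$, we define
$$J_{N,M}=\inf_{s\in E_M}J(x_N(s)).\tag{3}$$

**Proposition 1.** There is a constant $c$ such that, for every input $s$ and every $N\ge d$,
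$$\|x_N(s)-x_\infty(s)\|\le c\,(1+\|s\|_\infty)^2/N.$$

*Proof.* Let $x=x_\infty(s)$ and $z=x-\Pi_Nx$. By (1), $\|z\|\le\|\dot x\|/N=O((1+\|s\|_\infty)/N)$. Moreover, $\Pi_N\mathcal L_s(\Pi_Nx-x_N(s))=\Pi_N(sDz)$. The result follows from (2). ∎

## III. Imitation of a low order model

### A. A blocking condition

We first give a condition under which an added input $\sigma/\theta$ makes the model of order $N$ behave like the model of order $r$.

**Lemma 1 (Blocking condition).** Let $r\ge0$, let $s_0$ be a real trigonometric polynomial and let $\varepsilon>0$. There are an integer $m_0>r$ and $\delta\in(0,1)$ with the following property. Let $N\ge m_0$ and let $\sigma$ be an input. Suppose that for each $|m|\le m_0$ there are a scalar $\psi_m\in E_N$ and a real $\mu_m$ such that
$$\|\psi_m-e_m\|\le\delta,\qquad\|\Pi_N(\partial-\sigma)\psi_m-\mu_m\psi_m\|\le\delta,$$
with $\mu_m=m$ for $|m|\le r$ and $|\mu_m|\ge1/\delta$ for $|m|>r$. Then
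$$\|x_N(s_0+\sigma/\theta)-x_r(s_0)\|\le\varepsilon.$$

*Proof.* Every real vector $y$ is the real part of $y-j\theta^{-1}Dy\in\ker(D-j\theta\,Id)$. Let $\bar x=x_r(s_0)$. The trigonometric polynomial $b-\mathcal L_{s_0}\bar x$ has no harmonic of order at most $r$. Hence there are $m_0>r$ and vectors $\xi_m$ in this kernel such that
$$\bar x=\mathrm{Re}\sum_{|m|\le r}e_m\xi_m,\qquad b-\mathcal L_{s_0}\bar x=\mathrm{Re}\sum_{r<|m|\le m_0}e_m\xi_m.$$
Define
$$y=\mathrm{Re}\Big(\sum_{|m|\le r}\psi_m\xi_m+\sum_{r<|m|\le m_0}\frac{\psi_m\xi_m}{j\mu_m}\Big)\in E_N.$$
Then $y=\bar x+O(\delta)$. The operator $d/dt-\theta^{-1}\sigma D$ maps $\psi_m\xi_m$ to $j[(\partial-\sigma)\psi_m]\xi_m$. Therefore
$$\Pi_N(\dot y-\theta^{-1}\sigma Dy)=\dot{\bar x}+b-\mathcal L_{s_0}\bar x+O(\delta)=b+(A+s_0D)\bar x+O(\delta).$$
For $s=s_0+\sigma/\theta$, this gives $\Pi_N\mathcal L_sy=\Pi_Nb+O(\delta)$. By (2), $x_N(s)=\bar x+O(\delta)$. The constants do not depend on $N$ or $\sigma$, so it suffices to take $\delta$ small. ∎

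To construct the $\psi_m$, let $\phi$ be a real odd trigonometric polynomial and consider
$$\sigma(t)=K\phi(Kt),\qquad N=qK+r,$$
where $q\ge1$ and $K>2m_0$ are integers. We have
$$(\partial-\sigma)\,[e_mf(K\cdot)]=e_m\,[mf+K(\partial-\phi)f](K\cdot).$$
For $|m|\le m_0$, the harmonic $m+lK$ is retained exactly when

- $-q\le l\le q$, if $|m|\le r$;
- $-q\le l\le q-1$, if $m>r$;
- $-q+1\le l\le q$, if $m<-r$.

Let $T^0$, $T^+$ and $T^-$ be the hermitian matrices obtained by restricting the rows and columns of $\partial-\phi$ to these three index sets. The reflection $f(t)\mapsto f(-t)$ transforms $T^0$ into $-T^0$ and $T^+$ into $-T^-$. Since $T^0$ has odd size, it has a null vector $f^0$.

Suppose that $T^+f^+=\nu f^+$ with $\nu>0$, and put $f^-(t)=f^+(-t)$. We obtain the following exact eigenpairs of $\Pi_N(\partial-\sigma)$ on $E_N$:
$$(\psi_m,\mu_m)=\begin{cases}(e_mf^0(K\cdot),\ m),&|m|\le r,\\ (e_mf^\pm(K\cdot),\ m\pm K\nu),&r<\pm m\le m_0.\end{cases}\tag{4}$$
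Lemma 1 applies when $f^0$ and $f^+$ are close to $1$ and $K\nu$ is large. A single sinusoid is enough if its frequency may be close to $N$.

**Proposition 2.** Given $r$, $s_0$ and $\varepsilon$ as in Lemma 1, there is $c$ such that, for all large $N$, some $s\in E_N$ satisfies $\|s\|_\infty\le c\sqrt N$ and $\|x_N(s)-x_r(s_0)\|\le\varepsilon$.

*Proof.* Take $q=1$, $K=N-r$ and $\phi=2a\sin t$ with $a^2=2/(\delta K)$. A direct computation gives
$$f^0=1-2ja\cos t,\qquad\nu=\tfrac12\big(\sqrt{1+4a^2}-1\big),\qquad f^+=1-\frac{ja}{1+\nu}e_{-1}.$$
As $N\to\infty$, we have $f^0,f^+\to1$ and $K\nu\to2/\delta$. Lemma 1 applies, and $\|\sigma\|_\infty=2aK=O(\sqrt N)$. ∎

By Proposition 1, inputs of amplitude $o(\sqrt N)$ cannot mislead the model in this way. The same square root scaling is classical for highly oscillatory inputs, where it generates Lie brackets [10]. Here the effect is created by the truncation.

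### B. Spectrum of a truncated pulse

To lower the order of the input, we keep $K$ fixed and let $q\to\infty$.

Fix $0<\beta<1/2$. Let $\varphi$ be the smooth odd periodic function that vanishes on $[\beta,\pi]$, is proportional to $\exp(-1/(t(\beta-t)))$ on $(0,\beta)$, and satisfies $\varphi(\beta/3)=1$. The function $1-\varphi^2$ has four zeros, all simple. They are $\pm t_1$ and $\pm t_2$, with $t_1=\beta/3$ and $t_2=2\beta/3$. The set $\{|\varphi|\le1\}$ consists of the arcs
$$\Gamma_1=[-t_1,t_1],\qquad\Gamma_2=[t_2,2\pi-t_2],$$
whose total length is $\ell=2\pi-2\beta/3$.

Let $\varphi_q$ be the convolution of $\varphi$ with the kernel of mean one proportional to $\cos^{2p}(t/2)$. The normalizing factor is $4^p/\binom{2p}{p}\le2p+1$. On $\Omega=(2\beta,2\pi-2\beta)$ we thus have
$$|\varphi_q|\le(2p+1)\cos^{2p}(\beta/2)\,\|\varphi\|_\infty.$$
Choose $p=\lceil c_\beta\log q\rceil$ with $c_\beta$ large. Then $\varphi_q\in E_p$ is real and odd, and
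$$\varphi_q\to\varphi\ \text{ in }C^1,\qquad q\varphi_q\to0\ \text{ uniformly on }\Omega.\tag{5}$$

**Lemma 2 (Skipped time).** Let $\phi=q\varphi_q$. There are unit vectors $f^0$ and $f^+$, depending on $q$, such that $T^0f^0=0$, $T^+f^+=\nu_qf^+$ and
$$\nu_q\to\nu:=\frac\pi\ell-\frac12>0\qquad(q\to\infty).$$
Both vectors satisfy $q^{-1}\partial f=\varphi f+o(1)$ and $\limsup\|f-1\|\le c_0\sqrt\beta$, where $c_0$ is an absolute constant.

*Proof.* Set $h=1/q$ and $\mathcal H=\partial-q\varphi_q$. Let $P$ be the projection onto the index set of $T^0$ or of $T^+$. Consider two sequences of unit vectors $f,g$ in its range such that
$$P\mathcal Hf=\lambda_qf,\qquad P\mathcal Hg=\kappa_qg,\qquad\lambda_q\to\lambda,\quad\kappa_q\to\kappa,$$
and put $\Delta=\lambda-\kappa$. The case $f=g$ is allowed. In Steps 1–4 we pass to subsequences freely. In particular, we assume that $\bar gf\,dt/2\pi$ converges weakly to a measure $\mathfrak m$.

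*Step 1: the phasors near the truncation edges vanish.* Let $q'\in\{q,q-1\}$ be the largest retained index, and let $u$ be a weak limit of $e_{-q'}f$. It has no positive harmonic. For fixed $k\le0$, divide row $q'+k$ of the eigenvalue equation by $q$ and pass to the limit. This shows that $(1-\varphi)u$ has only positive harmonics.

The same is then true of its product with $\bar u$. This product, $(1-\varphi)|u|^2$, is real and integrable, so it vanishes and $u=0$. The lower edge is treated in the same way, with $1+\varphi$.

Hence the phasors of $f$ within any fixed distance of the edges tend to zero. It follows that $(Id-P)(\chi f)\to0$ for every trigonometric polynomial $\chi$, and by approximation for every continuous $\chi$. The residual
$$\varrho_f=(\mathcal H-\lambda_q)f=-q(Id-P)(\varphi_qf)$$
therefore satisfies
$$P\varrho_f=0,\qquad\varrho_f=o(q),\qquad h\partial f=\varphi f+o(1).\tag{6}$$
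The same statements hold for $g$.

*Step 2: $\mathfrak m$ is supported in $\Gamma_1\cup\Gamma_2$.* For a trigonometric polynomial $\chi$, the function $\chi f$ has order at most $q+O(1)$. By (6),
$$\|\varphi\chi f\|=\|h\partial(\chi f)\|+o(1)\le\|\chi f\|+o(1).$$
The inequality between the outer terms extends to continuous $\chi$. Thus $f\to0$ in $L^2$ on compact subsets of $\{|\varphi|>1\}$, and the claim follows from the Cauchy–Schwarz inequality.

*Step 3: determination of $\mathfrak m$.* For a trigonometric polynomial $\chi$ and constants $a_0,a_1$, let
$$B=\chi\,(1-h^2\partial^2)+a_1h\partial+a_0,\qquad F=\chi\,(1-\varphi^2)+a_1\varphi+a_0.$$
Since $\mathcal H$ is symmetric,
$$\langle g,[\mathcal H,B]f\rangle=(\kappa_q-\lambda_q)\langle g,Bf\rangle+\langle\varrho_g,Bf\rangle-\langle B^*g,\varrho_f\rangle.$$
Within a fixed distance of the edges, $1-h^2k^2=O(h)$. Hence $(Id-P)Bf$ and $(Id-P)B^*g$ are $O(h)$, and the last two terms tend to zero by (6).

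To evaluate the other terms, we use $[\mathcal H,\chi]=-j\dot\chi$ and $[\mathcal H,h\partial]=-j\dot\varphi_q$. After an integration by parts where needed, each factor $h\partial$ acts on $f$ or on a fixed smooth multiple of $g$. By (6), it can be replaced by $\varphi$. We get $\langle g,Bf\rangle\to\int F\,d\mathfrak m$ and $\langle g,[\mathcal H,B]f\rangle\to-j\int\dot F\,d\mathfrak m$. Consequently,
$$\int(\dot F+j\Delta F)\,d\mathfrak m=0.\tag{7}$$

With $a_0=a_1=0$, this says that $(1-\varphi^2)(\dot{\mathfrak m}-j\Delta\mathfrak m)=0$ in the sense of distributions. Since the four zeros are simple, $\dot{\mathfrak m}-j\Delta\mathfrak m$ is a combination of Dirac masses at these zeros. Thus $\mathfrak m$ has a density $w$, which is a constant multiple of $e^{j\Delta t}$ on each of $\Gamma_1$ and $\Gamma_2$, and is zero elsewhere.

Taking $F=1+\varphi$ and $F=1-\varphi$ in (7) now gives
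$$w(t_1)=w(t_2),\qquad w(2\pi-t_2)=w(-t_1).\tag{8}$$
The two arcs are therefore joined into a circle of length $\ell$, and either $w=0$ or $e^{j\Delta\ell}=1$. When $f=g$, we obtain $w=1/\ell$ on both arcs.

*Step 4: strong convergence on $\Omega$.* Let $\chi\in C_c^\infty(\Omega)$. Then
$$\partial(\chi f)=(\partial\chi+\lambda_q\chi+q\varphi_q\chi)f+\chi\varrho_f.$$
The first term is bounded by (5). The function $\varrho_f=o(q)$ has no harmonic of order less than $q$, and the phasors of $\chi$ decay rapidly. Hence $\Pi_{q/2}(\chi\varrho_f)\to0$, and $\Pi_{q/2}(\chi f)$ is bounded in $H^1$. Since $\varphi\chi=0$, we also have
$$\|(Id-\Pi_{q/2})(\chi f)\|\le2\|h\partial(\chi f)\|\to0.$$

It follows that $f$ converges in $L^2_{loc}(\Omega)$ along a subsequence. The limit solves $\partial f=\lambda f$ on $\Omega$, so it equals $c\,e^{j\lambda t}$. By Step 3, $|c|^2=2\pi/\ell$. The same applies to $g$. Hence $w\ne0$ and
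$$\Delta\in(2\pi/\ell)\,\mathbb Z.\tag{9}$$
Moreover, $\Delta\ne0$ if $f$ and $g$ are orthogonal. Otherwise, by (8), $w$ would be a nonzero constant on $\Gamma_1\cup\Gamma_2$ with zero integral.

*Step 5: the eigenvalue $\nu_q$.* The map $f(t)\mapsto e^{-jt}f(-t)$ transforms $T^++\frac12$ into its negative. Since $T^+$ has even size, its two central eigenvalues are $-\frac12\pm\frac12\Delta_q$ with $\Delta_q\ge0$, and they have orthonormal eigenvectors.

Let $y=e^{-jt/2}\chi$ with $\chi\in C_c^\infty(\Omega)$. By (5) and the smoothness of $y$,
$$\tfrac12\Delta_q\|Py\|\le\|(T^++\tfrac12)Py\|\le\|\dot\chi\|+o(1).$$
The infimum of $\|\dot\chi\|/\|\chi\|$ is $\pi/|\Omega|$. Hence $\limsup\Delta_q\le2\pi/|\Omega|<4\pi/\ell$. By Step 4, the only possible limit point of $\Delta_q$ is $2\pi/\ell$. We take $\nu_q=(\Delta_q-1)/2$.

*Step 6: the eigenvectors.* Let $f$ be $f^0$ or $f^+$, so that $\lambda\in\{0,\nu\}$ and $\lambda=O(\beta)$. Step 4 gives $\liminf|\frac1{2\pi}\int_\Omega f|\ge1-O(\beta)$. By Step 3 and the Cauchy–Schwarz inequality, the integral of $|f|$ outside $\Omega$ is $O(\beta)$ in the limit. Choose the phase of $f$ so that $\langle1,f\rangle\ge0$. Then $\|f-1\|^2=2-2\langle1,f\rangle$ has upper limit $O(\beta)$, with an absolute constant. ∎

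**Remark 1.** The one-sided truncation of $\partial-\phi$ is the Lax operator of the Benjamin–Ono equation [11]. The spacing $2\pi/\ell$ is the two-sided counterpart of the quantization rule studied by Gassot [12] in the zero-dispersion limit. Step 1 uses the classical argument that a nonconstant self-adjoint Toeplitz operator has no eigenvalue. Steps 2 and 3 adapt the method of defect measures [13, Ch. 5] to the truncation edges.

### C. Inputs with logarithmically many harmonics

We can now prove the main result of this section.

**Theorem 1 (Imitation).** Let $r\ge0$, let $s_0$ be a real trigonometric polynomial and let $\varepsilon>0$. Under Assumption 1, there is $c$ such that, for every sufficiently large $N$, some input $s$ of order at most $c\log N$ and amplitude at most $cN$ satisfies
$$\|x_N(s)-x_r(s_0)\|\le\varepsilon.$$

*Proof.* Take $m_0$ and $\delta$ from Lemma 1. Choose $\beta$ with $(c_0+2)\sqrt\beta<\delta$, and then an integer $K>2m_0$ with $K\nu>1/\delta$. Write
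$$N=N'+k,\qquad N'=qK+r,\qquad0\le k<K.$$
It suffices to treat each fixed $k$ as $q\to\infty$. For $k=0$, the result follows from (4) and Lemmas 1 and 2. In general, we move the truncation edges from $\pm N'$ to $\pm N$ by a bounded correction of the input.

Put $h=1/(qK)$, $\Phi=\varphi(K\cdot)$, $\Phi_q=\varphi_q(K\cdot)$ and $\mathcal G=\partial-\Phi_q/h$. Let $(\psi,\mu)$ be one of the pairs (4) at order $N'$, built from Lemma 2. Then $\psi\in E_{N'}$, $\mu$ is bounded, and
$$\mathcal G\psi=\mu\psi+\varrho,\qquad\Pi_{N'}\varrho=0,\qquad h\partial\psi=\Phi_q\psi+o(1).$$

For a function $a$, let $a(h\partial)$ denote multiplication of the $l$-th phasor by $a(hl)$. We need two facts. First, for continuous $a$,
$$a(h\partial)\psi=a(\Phi)\psi+o(1).\tag{10}$$
Indeed, $(h\partial)^i\psi=\Phi_q^i\psi+o(1)$ by induction on $i$, because the remainder is a trigonometric polynomial of order $O(1/h)$. The general case follows by polynomial approximation of $a$.

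Second, if $a$ is smooth and its derivative $\dot a$ has compact support, then in operator norm
$$[\mathcal G,a(h\partial)]=-j\dot\Phi_q\,\dot a(h\partial)+O(h).\tag{11}$$
To see this, use Taylor's formula to write $[e_l,a(h\partial)]=-hl\,e_l\,\dot a(h\partial)+O(h^2l^2)$. Then sum against the phasors of $\Phi_q$, whose moduli are bounded by those of the smooth function $\Phi$.

Choose a smooth $a_+$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Set $a_-(\tau)=a_+(-\tau)$ and $a_0=1-a_+-a_-$. Let $\zeta$ be smooth, equal to $0$ near $0$ and to $\operatorname{sign}\tau$ for $|\tau|\ge\frac12$. Since $\Phi(0)=0$, the formula
$$\gamma(t)=k\,t\,\zeta(\Phi(t)),\qquad0\le t\le2\pi,$$
defines a smooth periodic function. The function $F=e^{j\gamma}$ equals $e_{\pm k}$ wherever $\pm\Phi\ge\frac12$. Hence
$$F=e_ka_+(\Phi)+e_{-k}a_-(\Phi)+Fa_0(\Phi).$$
Define accordingly
$$B=e_ka_+(h\partial)+e_{-k}a_-(h\partial)+Fa_0(h\partial).$$
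By (10) and (11), $B\psi=F\psi+o(1)$ and $[\mathcal G,B]\psi=-j\dot F\psi+o(1)=\dot\gamma B\psi+o(1)$. Therefore
$$(\mathcal G-\dot\gamma-\mu)B\psi=B\varrho+o(1).$$

The operator $B$ shifts the positive harmonics of $\varrho$ by $k$ and the negative ones by $-k$, so $\Pi_NB\varrho=0$. The first two terms of $B\psi$ belong to $E_N$. The part of the third term outside $E_N$ is $O(h^2)$ in $H^1$, since $F$ is smooth and $a_0$ is supported in $[-\frac34,\frac34]$. Its image by $\mathcal G$ thus tends to zero. Finally, $\Pi_p\dot\gamma\to\dot\gamma$ uniformly. With
$$\tilde\psi=\Pi_NB\psi,\qquad\sigma=\Phi_q/h+\Pi_p\dot\gamma,$$
we conclude that $\Pi_N(\partial-\sigma)\tilde\psi=\mu\tilde\psi+o(1)$.

Since $F=1$ outside a set of relative measure $\beta/\pi$,
$$\limsup\|\tilde\psi_m-e_m\|\le c_0\sqrt\beta+\|F-1\|<\delta.$$
Lemma 1 therefore applies for large $q$. The function $\sigma$ has order at most $Kp=O(\log N)$ and amplitude $O(N)$. ∎

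## IV. A sufficient truncation order

Theorem 1 describes the design problem (3) below an exponential order. We now show that a larger exponential order gives the correct value. Let
$$J_{low}=\inf\{J(x_r(s)):\ r\ge0,\ s\text{ a real trigonometric polynomial}\}$$
be the most optimistic cost predicted by any truncated model.

**Theorem 2 (Two regimes).** Under Assumption 1, for every $\eta>0$ there are $c_1,c_2>0$ such that, for all large $M$:

1. $|J_{N,M}-J_{low}|\le\eta$ whenever $M\le N\le e^{c_1M}$;
2. $|J_{N,M}-J_{\infty,M}|\le\eta$ whenever $N\ge e^{c_2M}$.

*Proof.* For item 1, $J_{N,M}\ge J_{low}$ by definition. Choose $r$ and $s_0$ with $J(x_r(s_0))<J_{low}+\eta$. Apply Theorem 1 with $\varepsilon$ small, and take $c_1=1/c$.

For item 2, we first show that very large inputs are useless in both models. More precisely, there is $c_3$ such that, for $M\ge1$ and $s\in E_M$,
$$\|s\|_\infty\ge e^{c_3M},\quad e^{c_3M}\le N\le\infty\quad\Longrightarrow\quad J(x_N(s))\ge J(0)-\eta.\tag{12}$$
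Let $x=x_N(s)$. By convexity, $J(x)\ge J(0)+\langle\nabla J(0),x\rangle$. Since $\|x\|\le\|b\|/\alpha$, it suffices to make $\langle g,x\rangle$ arbitrarily small for a fixed real trigonometric polynomial $g$.

Put $S=\|s\|_\infty$. The function $|s|$ is a constant times a product of at most $2M$ factors $|e^{jt}-z|$. Each factor is at most $2\max(1,|z|)$, and the mean of its logarithm is $\log\max(1,|z|)$. Thus the nonnegative function $\log(S/|s|)$ has mean at most $M\log4$. For any $a>0$, it follows that $|s|\ge Se^{-aM}$ outside a set of relative measure at most $(\log4)/a$.

Let $\Lambda=Se^{-2aM}$ and $w=s/(s^2+\Lambda^2)$. Since $1-sw=\Lambda^2/(s^2+\Lambda^2)$,
$$\|1-sw\|\le e^{-2a}+\sqrt{(\log4)/a}.\tag{13}$$
Bernstein's inequality gives $|\dot w|\le MS/\Lambda^2$. Hence $y=wD^{-1}g$ satisfies $\|y\|+\|\dot y\|=O(Me^{4aM}/S)$.

The identity $\langle\mathcal L_s^*\Pi_Ny,x\rangle=\langle\Pi_Ny,b\rangle$ shows that $\langle sD\Pi_Ny,x\rangle$ obeys the same bound. In addition, $\|sD(y-\Pi_Ny)\|\le\theta S\|\dot y\|/N$. Therefore
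$$|\langle swg,x\rangle|=O\big(Me^{4aM}(S^{-1}+N^{-1})\big).\tag{14}$$
The constants depend only on $g$ and the system. Choosing first $a$ and then $c_3$ large, (13) and (14) prove (12).

Now take $c_2\ge c_3$ large and $N\ge e^{c_2M}$. By Proposition 1, the costs in the two models differ by at most $\eta$ for every input with $\|s\|_\infty\le e^{c_3M}$. By (12), every other input of $E_M$ costs at least $J(0)-\eta$ in both models.

Both infima are at most $J(0)$. Indeed, when $s$ is constant and tends to infinity, the finitely many nonzero phasors $(jk\,Id-A-sD)^{-1}b_k$ of the equilibrium tend to zero. It follows that $J_{N,M}\ge J_{\infty,M}-\eta$ and $J_{\infty,M}\ge J_{N,M}-\eta$. ∎

## V. Design with bounded inputs

We now impose the physical constraint and take $M=N$. Define
$$\bar J_N=\min_{s\in E_N,\ |s|\le1}J(x_N(s)),\qquad\bar J_\infty=\inf_{|s|\le1}J(x_\infty(s)).$$

**Assumption 2.** The value $\bar J_\infty$ is attained at an input $s^o$ with $\|s^o\|_\infty<1$. With $x^o=x_\infty(s^o)$, the periodic solution of $\mathcal L_{s^o}^*\lambda^o=\nabla J(x^o)$ satisfies $\langle\lambda^o,\dot x^o\rangle>0$.

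If $\dot x$ is replaced by $\tau\dot x$ in (1), the derivative of the cost at $\tau=1$ is $-\langle\lambda^o,\dot x^o\rangle$. For a converter, the last condition thus means that enlarging all storage elements in proportion improves the cost to first order.

**Theorem 3 (Bounded inputs).** Under Assumptions 1 and 2, there are $c_4,c_5>0$ such that, for large $N$,
$$c_4/N\le\bar J_\infty-\bar J_N\le c_5/N.$$
No sequence of minimizers of the truncated problems, with $N\to\infty$, converges in $L^2$.

*Proof.* The upper bound follows from Proposition 1.

We next compute the leading truncation error. Suppose that $|s_N|\le1$ and $s_N\to s$ weakly. Let $x^N=x_\infty(s_N)$, and let $\lambda^N$ solve $\mathcal L_{s_N}^*\lambda^N=\nabla J(x^N)$. Both sequences are bounded in $H^1$. By compactness and uniqueness, they converge uniformly to the corresponding solutions $x$ and $\lambda$ for $s$.

Put $Q=Id-\Pi_N$. The error $z=x_N(s_N)-x^N$ is $O(1/N)$ and satisfies $\mathcal L_{s_N}z=-Q(s_NDx_N(s_N))$. Hence
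$$J(x_N(s_N))-J(x^N)=-\langle Q\lambda^N,Q(s_NDx_N(s_N))\rangle+O(N^{-2}).$$
The adjoint equation gives $Q\dot\lambda^N=Q(s_ND\lambda)+o(1)$. Let $\mathcal I$ denote the zero mean primitive, so that $\|N\mathcal IQ\|\le1$. We obtain
$$N\big[J(x_N(s_N))-J(x^N)\big]=-\theta^2\langle N\mathcal IQ(s_N\lambda),Q(s_Nx)\rangle+o(1).\tag{15}$$

Let $\Lambda_m$ and $X_m$ be the phasors of $\lambda^o$ and $x^o$, and set $d_r=2\,\mathrm{Re}\sum_{m>r}j\Lambda_m^*X_m$. Then $\sum_{r\ge0}d_r=\langle\lambda^o,\dot x^o\rangle>0$, so $d_r>0$ for some $r$. Let $\tilde s_N\in E_N$ be the Fejér mean of $s^o$, and take
$$s_N=\tilde s_N+2a\cos((N-r)t),\qquad2a=1-\|s^o\|_\infty.$$
This input is admissible. Since $\tilde s_N\to s^o$ in $L^2$,
$$Q(s_Nx^o)=2a\,\mathrm{Re}\sum_{m>r}X_me_{N-r+m}+o(1),$$
and similarly for $\lambda^o$. The right side of (15) therefore tends to $-\theta^2a^2d_r<0$.

For the lower bound, it remains to show that $J(x_\infty(s_N))=\bar J_\infty+o(1/N)$. For an input $s^o+\dot\sigma$, the substitution $x=e^{\sigma D}y$ gives
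$$\dot y=(e^{-\sigma D}Ae^{\sigma D}+s^oD)y+e^{-\sigma D}b.$$
The exact cost thus extends to a smooth function of $\sigma\in C^0$. Its derivative at $0$ vanishes on smooth $\sigma$, because $s^o$ is an interior minimizer. By density it vanishes identically, and the cost is $\bar J_\infty+O(\|\sigma\|_\infty^2)$.

The cosine contributes $O(1/N)$ to $\|\sigma\|_\infty$. The other part, $\sigma_1=\mathcal I(\tilde s_N-s^o)$, satisfies $\|\sigma_1\|\le\|s^o\|/N$ and $\|\dot\sigma_1\|\to0$. Hence $\|\sigma_1\|_\infty^2\le4\pi\|\sigma_1\|\|\dot\sigma_1\|=o(1/N)$, which proves the lower bound.

Finally, if minimizers $s_N$ converged in $L^2$, then $Q(s_Nx)$ would tend to zero. Equation (15) would give $\bar J_N\ge\bar J_\infty-o(1/N)$, a contradiction. ∎

## VI. Application to the single-phase rectifier

In scaled time, the converter of [1, Sec. VI] is described by
$$\omega L\frac{di}{dt}=-Ri-sv+v_{in},\qquad\omega C\frac{dv}{dt}=si-\frac v{R_L},\tag{16}$$
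with $v_{in}=100\sin t$, $\omega=100\pi$, $R=1\,\mathrm{m\Omega}$, $L=1\,\mathrm{mH}$, $C=4\,\mathrm{mF}$ and $R_L=10\,\Omega$. In the coordinates $x=(\sqrt L\,i,\sqrt C\,v)$, Assumption 1 holds with $\theta=1/(\omega\sqrt{LC})$. The criterion of [1], with the weights used there, is
$$J=10^3|V_0-200|^2+\sum_{k\ge1}|V_k|^2+10^3\sum_{k\in\mathbb Z}|\mathrm{Re}\,I_k|^2+\sum_{k\ge2}|I_k|^2.\tag{17}$$

### A. Unconstrained design

**Theorem 4.** Consider problem (3) for (16)–(17). Every exact periodic trajectory has cost greater than $9$, so $J_{\infty,M}\ge9$ for all $M$. For every $\eta>0$ there are $c_1,c_2>0$ such that, for all large $M$,
$$J_{N,M}\le\eta\quad\text{if }M\le N\le e^{c_1M},\qquad|J_{N,M}-J_{\infty,M}|\le\eta\quad\text{if }N\ge e^{c_2M}.$$

*Proof.* We first show that $J_{low}=0$, so that the last two statements follow from Theorem 2. Let $\hat I\approx80.06$ be the smaller root of $100\hat I-R\hat I^2=8000$. Take
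$$i=\hat I\sin t,\qquad v=200,\qquad s_0=\frac{(100-R\hat I)\sin t-\omega L\hat I\cos t}{200}.\tag{18}$$
The first equation of (16) holds, and $\Pi_1(s_0i)=20=v/R_L$. This is an equilibrium of order one, and its cost is zero.

Every exact trajectory satisfies the power balance
$$\mathcal P(i,v):=\frac\omega2\frac d{dt}(Li^2+Cv^2)+Ri^2+\frac{v^2}{R_L}-v_{in}i=0.\tag{19}$$
Suppose that $J\le9$. Let $\tilde v=v-V_0$, and let $\tilde i$ be $i$ without its first harmonic. Then
$$|V_0-200|,\ |\mathrm{Re}\,I_1|\le0.1,\qquad|V_2|,\ |I_3|\le3,\qquad\|\tilde v\|^2,\ \|\tilde i\|^2\le18.$$
The mean of (19) gives $-100\,\mathrm{Im}\,I_1\ge V_0^2/10$, so $|I_1|>39$.

Put $Z=R+j\omega L$ and $Y=1/R_L+j\omega C$. The second phasor of (19) gives
$$I_1(ZI_1+50j)=50jI_3-Z\big(2\bar I_1I_3+\langle e_2,\tilde i^2\rangle\big)-Y\big(2V_0V_2+\langle e_2,\tilde v^2\rangle\big).$$
Since $|Z|<0.32$ and $|Y|<1.27$, the right side has modulus at most $1704+2|I_1|$. The distance from $50$ to the line $\mathbb RZ$ is $50\omega L/|Z|>49.9$. Hence
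$$|ZI_1+50j|\ge|50+Z\,\mathrm{Im}\,I_1|-0.1|Z|>49.$$
Thus $47|I_1|\le1704$, which contradicts $|I_1|>39$. ∎

In particular, no rule of the form $N=aM$ or $N=M^a$, with $a\ge1$, is consistent for this problem. Under each such rule, the truncated optimum tends to the cost of a converter with unit power factor and no ripple.

### B. Constrained design

**Proposition 3.** Keep all the data of (16)–(17) except $C$. For every sufficiently large $C$, Assumption 2 holds, and so do the conclusions of Theorem 3.

The proof is given in the Appendix. It does not provide a numerical threshold, and we do not claim this proposition for $C=4\,\mathrm{mF}$.

## VII. Conclusion

The exact correspondence of [1] between periodic trajectories and harmonic equilibria is not approximated uniformly in the input by truncated models. For the unconstrained rectifier design, the order needed to recover the optimal cost is $e^{\Theta(M)}$ (Theorem 4). Under Assumption 2, an amplitude bound restores convergence of the cost although it is inactive at the exact optimum. With $M=N$, this convergence is only of first order, and the optimal inputs do not converge in $L^2$ (Theorem 3). The best exponents $c_1$ and $c_2$ remain to be determined, as does the extension of Theorem 1 to matrices $D$ with several rotation speeds.

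## Appendix: Proof of Proposition 3

Any smooth pair with $\mathcal P(i,v)=0$ and $v>0$ solves (16) for
$$s=\Big(v_{in}-Ri-\omega L\frac{di}{dt}\Big)\Big/v.$$
We construct such a pair that is stationary for $J-\langle\mu,\mathcal P\rangle$, where $\mu$ is a periodic multiplier, and we then prove that it is optimal.

*Stationary point.* Put $\epsilon=1/(\omega C)$ and write
$$i=\iota\sin t+i^\perp,\qquad v=200+\epsilon u,\qquad\mu=\epsilon\mu_0+\epsilon^2\mu_1.$$
Here $i^\perp$ is orthogonal to $\sin t$, $\mu_0$ is constant and $\mu_1$ has zero mean. Let $U_0$ be the mean of $u$. The constraint and the stationarity conditions read
$$\omega Li\frac{di}{dt}+v\dot u+Ri^2+\frac{v^2}{R_L}-v_{in}i=0,\tag{20}$$
$$\nabla_iJ=\epsilon\big[(2Ri-v_{in})(\mu_0+\epsilon\mu_1)-\epsilon\omega Li\dot\mu_1\big],\tag{21}$$
$$2000\,U_0+(u-U_0)=-v\dot\mu_1+2v(\mu_0+\epsilon\mu_1)/R_L.\tag{22}$$
The map $i\mapsto\nabla_iJ$ is diagonal in the real Fourier basis. It vanishes on $\sin t$ and is boundedly invertible on the orthogonal complement. We divide the $\sin t$ component of (21) by $\epsilon$. The resulting system is smooth in $\epsilon$, $\mu_0$, $i,u\in H^2$ and $\mu_1\in H^3$, when (20) is taken in $H^1$ and (21)–(22) in $H^2$.

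At $\epsilon=0$, the system is solved in the following order:

1. The part of (21) orthogonal to $\sin t$ gives $i^\perp=0$.
2. The mean of (20) is solved by $\iota=\hat I$.
3. The $\sin t$ component of (21) gives $\mu_0=0$.
4. The rest of (20) gives $200(u-U_0)=-2000\sin2t+\frac14\omega L\hat I^2\cos2t$.
5. Equation (22) gives $U_0=0$ and $200\dot\mu_1=-u$.

The linearization is triangular in this order. It is invertible because $2R\hat I\ne100$. The implicit function theorem provides a solution $(i^o,v^o,\mu)$ for small $\epsilon$. Its input $s^o$ tends uniformly to the function $s_0$ of (18), whose amplitude is less than $0.52$. Thus $\|s^o\|_\infty<1$.

*Optimality.* Let $(i,v)$ be a periodic trajectory with $|s|\le1$ and $J(i,v)\le J(i^o,v^o)=O(\epsilon^2)$. Then $i^\perp$ and $v-200$ are $O(\epsilon)$. For small $\epsilon$, the $\cos t$ component of the first equation of (16) gives
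$$|\iota|\le\sqrt2\,(R\|i^\perp\|+\|v\|)/(\omega L)\le1000.$$
The mean of (19) reads $50\iota-R\iota^2/2=R\|i^\perp\|^2+\|v\|^2/R_L$. Its left side has derivative at least $49$ for $|\iota|\le1000$. Setting $\rho^2=\|i^\perp-i^{o\perp}\|^2+\|v-v^o\|^2$, we deduce that $|\iota-\iota^o|=O(\rho)$.

The functional $J-\langle\mu,\mathcal P\rangle$ is quadratic and stationary at $(i^o,v^o)$, and $\mathcal P$ vanishes on both trajectories. After an integration by parts, the quadratic part of $\langle\mu,\mathcal P\rangle$ has the coefficients $R\mu-\omega L\dot\mu/2$ and $\mu/R_L-\dot\mu/(2\epsilon)$. Both are uniformly $O(\epsilon)$. Hence
$$J(i,v)-J(i^o,v^o)\ge\big(\tfrac12-O(\epsilon)\big)\rho^2,$$
and $s^o$ is a global minimizer for small $\epsilon$.

*Sensitivity.* In the coordinates $x$, we have $\mathcal P=\omega\,x'(\mathcal L_{s^o}x-b)$. Stationarity thus gives $\lambda^o=\omega\mu x^o$, and
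$$\langle\lambda^o,\dot x^o\rangle=\epsilon^2\Big\langle\mu_1,\ \omega Li^o\frac{di^o}{dt}+v^o\dot u\Big\rangle.$$
As $\epsilon\to0$, the second argument tends to $-4000\cos2t$. With the limiting values of $\mu_1$ and $u$, the scalar product tends to $\langle\dot\mu_1,2000\sin2t\rangle=-10\langle u,\sin2t\rangle=50>0$. ∎
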